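# THE COMPLEXITY OF FINDING THE BEST (s,S) POLICY UNDER NON-QUASICONVEX COSTS

Claude

*Autonomous unpublished manuscript*

This article asks how much computation is needed to find the best $(s,S)$ policy of an average-cost inventory system whose loss function is arbitrary and is tabulated on $n$ inventory positions. We give an exact algorithm that uses $O(n\tau\log^2 n)$ arithmetic operations, where $\tau$ counts the valleys of the loss function at the minimum cost level, and a $(1+\varepsilon)$-approximation that uses $O(n\varepsilon^{-1}\log^2 n)$. Under the Strong Exponential Time Hypothesis, neither bound can be improved by a power of $n$ when $\tau$ or $1/\varepsilon$ is $n^\alpha$, $0<\alpha\le1$. By contrast, the optimum over *all* policies can be found to inverse-polynomial accuracy in nearly linear time. For linear programs, the separation is unconditional: $3n$ inequalities always suffice for the unrestricted problem, whereas for some demand distributions the $(s,S)$ problem needs $n^{2-o(1)}$.

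## 1. INTRODUCTION

Under an $(s,S)$ policy, the inventory position is raised to $S$ whenever a review finds it at or below $s$. Such a policy minimizes the long-run average cost if the loss function, which is the expected holding and shortage cost per period, is quasiconvex. Fixed stockout penalties can destroy quasiconvexity, and then no $(s,S)$ policy need be optimal.

Chen and Feng [2] argued that the best $(s,S)$ policy remains worth computing in that case, because the rule is so simple. They showed that each valley of the loss function contributes one candidate reorder level. From this they built an algorithm whose effort is comparable to that of the algorithms for quasiconvex losses. If $n$ inventory positions have to be considered, this effort is $O(n^2)$.

Two questions arise. How does the necessary effort depend on the number of valleys? And does confining attention to the simple rule make the optimization any simpler?

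Our first objective is to answer the former question. With $\tau$ valleys at the minimum cost level, $O(n\tau\log^2n)$ operations suffice. For any loss function, $O(n\varepsilon^{-1}\log^2n)$ operations give relative error $\varepsilon$ (Theorem 2). Under the Strong Exponential Time Hypothesis (SETH), the products $n\tau$ and $n/\varepsilon$ cannot be improved by a power of $n$ when $\tau$ or $1/\varepsilon$ equals $n^\alpha$ with $0<\alpha\le1$ (Theorem 10). The first of these lower bounds holds even with zero lead time, a linear holding cost, and a fixed penalty for each period with a shortage. In particular, under SETH, the quadratic effort in [2] is essentially optimal in the worst case.

Our second objective is to compare the restricted and unrestricted problems. For every loss function, the optimum over all policies can be found to inverse-polynomial accuracy in nearly linear time (Theorem 4). Under SETH, therefore, the best $(s,S)$ policy is harder to find than the best policy. For linear programs we prove this without any hypothesis: the unrestricted problem has a formulation with $3n$ inequalities, and the restricted problem can require $n^{2-o(1)}$ (Theorems 4 and 11).

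The reason for the difference is as follows. An unrestricted policy decides separately at each position whether to order, so one recursion serves all order-up-to levels. An $(s,S)$ policy must truncate a convolution at a single point, and the best point depends on $S$. We show that these truncated convolutions can contain all the inner products between two lists of vectors, one stored in the demand distribution and the other in the loss function.

The literature on $(s,S)$ policies is surveyed by Perera and Sethi [13]. Optimality under quasiconvex losses was studied by Veinott [15] and Zheng [19], and conditions for quasiconvexity were given by Rosling [14] and Adrián, Badía, and Sangüesa [1]. Algorithms for convex or quasiconvex losses are due to Veinott and Wagner [16], Federgruen and Zipkin [5], Zheng and Federgruen [20], and Feng and Xiao [6]. Halman et al. [8] gave an approximation scheme for a finite-horizon model. For general losses, we know of no improvement on [2] and of no earlier lower bound of the present kind.

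Our algorithms combine the candidate set of [2] with known tools. These are online convolution [7], which Dean [4] applied to stochastic dynamic programs, and the reduction of average-cost impulse control to optimal stopping (see Christensen and Sohr [3]). The lower bounds are the main contribution. They start from the orthogonal vectors problem [17], which Künnemann, Paturi, and Schneider [10] used for other one-dimensional dynamic programs, and from the factorization method of Yannakakis [18] together with a theorem of Kwan, Sauermann, and Zhao [11].

Section 2 sets out the model. Section 3 gives the algorithms for $(s,S)$ policies, and Section 4 treats unrestricted policies. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. THE INVENTORY MODEL AND COMPUTATIONAL SETTING

### 2.1. Notation

We keep the notation of [2] where possible.

- $K$ = the setup cost, $K>0$
- $G(y)$ = the loss at inventory position $y$, $G(y)\ge0$
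- $y_0$ = a global minimizer of $G$, and $\gamma_0=K+G(y_0)$
- $\phi_j$ = the probability that the demand $D$ in a period equals $j$
- $m(j)$ = the renewal density: $m(0)=1$ and $m(j)=\sum_{i=1}^j\phi_i\,m(j-i)\in[0,1]$
- $M(q)=\sum_{j=0}^{q-1}m(j)$
- $C(s,S)$ = the average cost of the $(s,S)$ policy, and $C_{\min}$ = its minimum
- $C_{\rm opt}$ = the minimum average cost over all nonanticipating policies
- $P(\gamma)=\{y:G(y+1)\le\gamma<G(y)\}$, the candidate reorder levels at the dummy cost $\gamma$
- $\tau=|P(C_{\min})|$

### 2.2. The Periodic Review System

In each period, the integer inventory position $x$ is raised to some $y\ge x$, at a cost of $K\mathbf 1\{y>x\}+G(y)$. The next position is $y-D$. Demands are independent and identically distributed positive integers. (If zero demand has probability $\phi_0<1$, the usual normalization conditions on $D>0$ and multiplies $K$ by $1-\phi_0$.) Any lead time is absorbed into $G$.

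We number the positions so that those of interest form the *window* $\{1,\dots,n\}$.

**Assumption 1:** $G(y)>\gamma_0$ for every $y$ outside the window.

An instance consists of $K$, $G(1),\dots,G(n)$, and $\phi_1,\dots,\phi_{n-1}$. For $\gamma\le\gamma_0$, the number $|P(\gamma)|$ counts the maximal intervals, or *valleys*, on which $G\le\gamma$. We say that $G$ has $k$ *monotone pieces* if the window can be split into $k$ intervals on each of which $G$ is monotone. In that case $|P(\gamma)|\le k$.

The cost of an $(s,S)$ policy is [16,20]

$$C(s,S)=\frac{K+\sum_{y=s+1}^S m(S-y)G(y)}{M(S-s)}.\tag{1}$$

In particular, $C(y_0-1,y_0)=\gamma_0$. Define the *surplus*

$$R_\gamma(s,S)=\sum_{y=s+1}^S m(S-y)[\gamma-G(y)],$$

which is zero when $S\le s$. The auxiliary function of [2] is $K-R_\gamma$. For $s<S$,

$$C(s,S)=\gamma+\frac{K-R_\gamma(s,S)}{M(S-s)},\tag{2}$$

$$R_\gamma(s,S)=\gamma-G(S)+\sum_{j\ge1}\phi_jR_\gamma(s,S-j).\tag{3}$$

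Only pairs with $0\le s<S\le n$ need be considered. To see this, let $\gamma\le\gamma_0$ be their least cost, so that $R_\gamma\le K$ on these pairs. Positions $y\le0$ make nonpositive contributions to the surplus, and hence $R_\gamma(s,S)\le K$ whenever $S\le n$. By (3) and induction, the same holds for $S>n$. From now on, all pairs satisfy $0\le s<S\le n$.

### 2.3. An Example in Which the Two Problems Differ

Let $n=3$, $K=4$, $\phi_1=\phi_2=1/2$, and $(G(1),G(2),G(3))=(0,8,0)$. Then $m(1)=1/2$ and $m(2)=3/4$. The best of the six pairs is $(0,3)$, with $C_{\min}=32/9$ and $\tau=2$.

Now order up to 3 from every lower position except position 1. A cycle costs 4 and lasts $3/2$ periods on average, so this policy has average cost $8/3<C_{\min}$.

### 2.4. Measuring Computational Effort

We use two measures. The first counts exact arithmetic operations and comparisons. The second, called *time*, counts the steps of a random-access machine with words of $O(\log n)$ bits, on instances whose data are binary fractions with $O(\log n)$ digits. The symbol $\tilde O$ hides powers of $\log n$. We state our algorithms in both measures, so that they can be compared directly with the lower bounds on time.

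A convolution of length $n$ takes $O(n\log n)$ operations, or $\tilde O(n)$ time. We also use *online convolution* [4,7]. Suppose that a sequence $\beta$ is known and that each $z_x$ is obtained in $O(1)$ operations from $\sum_{j=1}^{x-1}\beta_jz_{x-j}$. Compute the first half of $z_1,\dots,z_n$ recursively, add its contribution to the remaining sums by one convolution, and compute the second half recursively. This takes $O(n\log^2n)$ operations. It takes $\tilde O(n)$ time if each $z_x$ is rounded to $O(\log n)$ digits.

The lower bounds on time rest on the following standard conjecture.

**Hypothesis 1 (orthogonal vectors):** There is no $\delta>0$ for which an algorithm, given two lists of $N$ vectors in $\{0,1\}^d$, decides in time $N^{2-\delta}d^{O(1)}$ whether a vector in the first list is orthogonal to a vector in the second.

Williams [17] showed that Hypothesis 1 follows from SETH [9]. The latter asserts that for each $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$.

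## 3. FINDING THE BEST (s,S) POLICY

### 3.1. Preliminary Results

For $G(y_0)\le\gamma\le\gamma_0$, let

$$\Gamma(\gamma)=\min\{C(s,S):s\in P(\gamma),\ s<S\le n\}.$$

For a fixed $s$, one convolution gives the numerators in (1) for all $S$. Thus, once $m$ is known, $\Gamma(\gamma)$ takes $O(|P(\gamma)|\,n\log n)$ operations. The next lemma restates the candidate property of [2, Lemma 2] in the form that we need.

**LEMMA 1:** *For $G(y_0)\le\gamma\le\gamma_0$, we have $\Gamma(\gamma)<\gamma$ if and only if $C_{\min}<\gamma$. Moreover, $\Gamma(C_{\min})=C_{\min}$.*

**PROOF:** Always $\Gamma(\gamma)\ge C_{\min}$. Suppose that $C(s,S)\le\gamma$. Then $R_\gamma(s,S)\ge K>0$, so $G(y)<\gamma$ for some $y\in(s,S]$. Raise $s$ as long as $G(s+1)>\gamma$, and then lower it as long as $G(s)\le\gamma$. No step decreases the surplus, and the process ends at some $s'\in P(\gamma)$ with $s'<S$. By (2), $C(s',S)\le\gamma$, and the inequality is strict if $C(s,S)<\gamma$. Both claims follow. ■

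### 3.2. The Algorithm

Let $g_1<\dots<g_\nu$ be the values of $G$ that do not exceed $\gamma_0$, and put $g_{\nu+1}=\infty$. The set $P(\gamma)$ changes only at these values, so it suffices to locate $C_{\min}$ among them. Some levels may have far more than $\tau$ valleys. The algorithm avoids those levels by working within a budget $t$.

**Level-search algorithm**

- **Step 0 (Initialization).** Compute $m$, $M$, the levels $g_i$, and the numbers $|P(g_i)|$. Set $t=1$.
- **Step 1 (Search).** Among the indices with $|P(g_i)|\le t$, find by binary search the largest $i$ such that $\Gamma(g_i)\ge g_i$. If there is none, go to Step 3.
- **Step 2 (Termination test).** If $\Gamma(g_i)<g_{i+1}$, stop and return a pair that attains $\Gamma(g_i)$.
- **Step 3 (Updating the budget).** Double $t$ and go to Step 1.

**THEOREM 2:** *Let Assumption 1 hold, and let $0<\varepsilon\le1$.*

*(a) The level-search algorithm finds a best $(s,S)$ policy in $O(n\tau\log^2n)$ operations.*

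*(b) An $(s,S)$ policy of cost at most $(1+\varepsilon)C_{\min}$ can be found in $O(n\varepsilon^{-1}\log^2n)$ operations.*

*(c) Fix $\kappa>0$. If $G$ has $k$ monotone pieces, an $(s,S)$ policy of cost at most $C_{\min}+n^{-\kappa}$ can be found in time $\tilde O(nk)$. For $\varepsilon\ge n^{-\kappa}$, the task in (b) takes time $\tilde O(n/\varepsilon)$.*

**PROOF:** (a) Online convolution gives $m$. To obtain all the numbers $|P(g_i)|$, insert the positions in increasing order of $G$. Each insertion changes the number of intervals by one minus the number of neighbors already present. Step 0 therefore takes $O(n\log^2n)$ operations.

By Lemma 1, the condition in Step 1 is equivalent to $g_i\le C_{\min}$, so binary search is valid. If the algorithm stops, then

$$g_i\le C_{\min}\le\Gamma(g_i)<g_{i+1}.$$

Hence $P(g_i)=P(C_{\min})$, and $\Gamma(g_i)=C_{\min}$ by Lemma 1. Once $t\ge\tau$, Step 1 selects the index with $g_i\le C_{\min}<g_{i+1}$, and the algorithm does stop. A round takes $O(tn\log^2n)$ operations, and the budgets sum to less than $4\tau$.

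(b) Put $q_1=1$. Let $q_{i+1}$ be the least $q\le n$ with $M(q)>(1+\varepsilon)M(q_i)$, as long as one exists. Since $1\le M\le n$, there are $O(\varepsilon^{-1}\log n)$ such numbers. For each of them, one convolution gives $C(S-q_i,S)$ for all $S$. Return the best pair found.

If $(s,S)$ is a best pair, take the largest $q_i\le S-s$. Replacing $s$ by $S-q_i$ does not increase the numerator in (1), because $G\ge0$. It divides the denominator by at most $1+\varepsilon$.

(c) In the recursion for $m$, round each term down to a multiple of a power of two $\eta<1$. By induction, the error in $m(j)$ is at most $j\eta$. Every value of (1) then changes by at most $n^2\eta(K+2\max_{1\le y\le n}G(y))$.

The proofs of Lemma 1, (a), and (b) use only that $m(0)=1$ and $0\le m(j)\le1$. Both algorithms can therefore be run exactly on the rounded sequence, the second with $\varepsilon/2$ in place of $\varepsilon$. Since $C_{\min}\ge K/n$, a suitable $\eta=n^{-O(1)}$ gives both claims. ■

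The same rounding evaluates any one $(s,S)$ policy to within $n^{-\kappa}$ in time $\tilde O(n)$.

## 4. OPTIMIZATION OVER ALL POLICIES: A COMPARISON

We now drop the restriction to $(s,S)$ policies. For a dummy cost $\gamma\le\gamma_0$, put $W(x)=0$ for $x\le0$ and

$$W(x)=\max\Big\{0,\ \gamma-G(x)+\sum_{j\ge1}\phi_jW(x-j)\Big\},\qquad x\ge1.\tag{4}$$

The next lemma uses $W$ as a bounded verification function, in the manner of [19] and [2, Section 4].

**LEMMA 3:**

*(a) If $W\le K$ on the window, then $C_{\rm opt}\ge\gamma$.*

*(b) Suppose that $W(S)\ge K$ for some $S$ in the window. The policy that orders up to $S$ exactly when $x<S$ and $W(x)=0$ has average cost at most $\gamma$.*

**PROOF:** (a) Since $G>\gamma$ outside the window, (4) holds for all integers, and induction gives $0\le W\le K$ everywhere. For $y\ge x$,

$$K\mathbf 1\{y>x\}+G(y)-\gamma\ \ge\ K\mathbf 1\{y>x\}-W(y)+EW(y-D)\ \ge\ EW(y-D)-W(x).$$

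Summing over $T$ periods shows that every policy has expected total cost at least $T\gamma-K$.

(b) After finitely many periods, the process runs in independent cycles that start at $S$ and last at most $n$ periods. By (4) and induction on $x\le S$, the expected sum of $\gamma-G$ from position $x$ until the next order is $W(x)$. If $T$ is the mean cycle length, the average cost is $\gamma+[K-W(S)]/T\le\gamma$. ■

We shall also compare the two problems as linear programs.

**DEFINITION 1:** *Fix $n$ and the demand distribution. A formulation of size $J$ for $C_{\min}$ is a polyhedron $Q$, described by $J$ inequalities and any number of equations and variables, together with affine functions $x_0,\dots,x_n$, such that*

$$C_{\min}=\min_{q\in Q}\Big[Kx_0(q)+\sum_{y=1}^nG(y)x_y(q)\Big]$$

*for all $K>0$ and $G(1),\dots,G(n)\ge0$. Formulations for $C_{\rm opt}$ are defined in the same way.*

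The polyhedron and the affine functions may depend on the demand distribution in any manner.

**THEOREM 4:** *Let Assumption 1 hold.*

*(a) For $0<\varepsilon\le1$, a policy of cost at most $(1+\varepsilon)C_{\rm opt}$ can be found in $O(n\log^2n\,\log(2n/\varepsilon))$ operations. For fixed $\kappa$, a policy of cost at most $C_{\rm opt}+n^{-\kappa}$ can be found in time $\tilde O(n)$.*

*(b) For every demand distribution, $C_{\rm opt}$ has a formulation of size $3n$.*

**PROOF:** (a) Bisect the interval $[G(y_0),\gamma_0]$, which has length $K$. At each midpoint, compute $W$ by online convolution. Lemma 3 either certifies the midpoint as a lower bound or supplies a policy that costs no more than the midpoint.

At $\gamma=G(y_0)+K/n$, induction gives $W(x)\le xK/n$ on the window, so $C_{\rm opt}\ge K/n$. Hence $O(\log(2n/\varepsilon))$ bisections suffice.

Rounding each $W(x)$ down to a multiple of $\eta$ amounts to solving (4) exactly after raising $G$ by at most $\eta$ on the window. The proof of Lemma 3 still applies, and no average cost changes by more than $\eta$. This gives the bound on time.

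(b) Consider the following compressed form of the classical program of Manne [12]:

$$\min\ K\sum_{y=1}^n z_y+\sum_{y=1}^nG(y)x_y$$

subject to

$$\sum_{y=1}^nx_y=1,\qquad z_y\ge0,\qquad 0\le x_y\le z_y+\sum_{j=1}^{n-y}\phi_jx_{y+j}\quad(1\le y\le n).$$

The maximum of $W$ on the window is continuous in $\gamma$. It is zero at $G(y_0)$ and at least $K$ at $\gamma_0$. Choose $\gamma$ so that it equals $K$. By Lemma 3, $\gamma=C_{\rm opt}$.

For the policy of Lemma 3(b), let $x_y$ be the frequency of position $y$ after ordering and $z_y$ the frequency of orders up to $y$. This point is feasible and has value $C_{\rm opt}$. Conversely, (4) gives, for any feasible point,

$$\sum_y[\gamma-G(y)]x_y\le\sum_yW(y)\Big[x_y-\sum_{j=1}^{n-y}\phi_jx_{y+j}\Big]\le K\sum_yz_y.$$

Its value is therefore at least $\gamma$. ■

## 5. LOWER BOUNDS FOR (s,S) POLICIES

We specify instances through the function $f=K-G$ on the window, with $G>K$ outside it. In each construction $\max f=K$. Thus $\min G=0$, $\gamma_0=K$, and Assumption 1 holds. Write

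$$R(s,S)=R_K(s,S)=\sum_{y=s+1}^Sm(S-y)f(y).$$

### 5.1. Storing Inner Products

Fix $d\ge1$, and put $F=4d$ and $w=4d+4$. For $u\in[0,1]^d$ and $v\in[-1,1]^d$, define two *blocks* of length $w$, where $\mathbf 1$ denotes a row of $d$ ones:

$$\begin{array}{rcccccccc}
\mathbf a(u)=(&1,&\mathbf 1+u,&\mathbf 1,&1,&1,&\mathbf 1,&\mathbf 1+u,&1\ ),\\
\mathbf f(v)=(&-2d,&v,&-v,&2d,&-F,&v,&-v,&F\ ).
\end{array}$$

Note that $\mathbf a(0)$ consists of ones.

**LEMMA 5:** *Let $\sigma_i=\sum_{j\le i}\mathbf a(u)_j\,\mathbf f(v)_j$. Then $\sigma_{w/2}=\langle u,v\rangle$, $\sigma_w=0$, and $\sigma_i\le0$ for all other $i$.*

**PROOF:** As $i$ grows, the cumulative contribution of the $p$th coordinates of $u$ and $v$ passes through the values

$$0,\quad(1+u_p)v_p,\quad u_pv_p,\quad(1+u_p)v_p,\quad0.$$

Each is at most 2, so the coordinates contribute at most $2d$ in total. Their contribution is $\langle u,v\rangle$ at $i=w/2$ and zero at $i=w$. The four remaining entries contribute $-2d$ for $1\le i<w/2$, contribute $-F$ for $w/2<i<w$, and contribute zero at $w/2$ and $w$. ■

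Suppose that a string of $\mathbf a$-blocks is multiplied term by term with a string of $\mathbf f$-blocks, with the block boundaries aligned. Completed blocks contribute nothing. A partial sum that ends at the middle of a block therefore equals the inner product of the two vectors that meet there, and every other partial sum is nonpositive.

We next realize a string of $\mathbf a$-blocks as a renewal density. Let $a_1,\dots,a_\ell\in[1,2]$, where $\ell\le n$. Let $c$ be the power of two with

$$\frac1{16\ell}<c\le\frac1{8\ell}.$$

Let $\eta$ be zero or a power of two not exceeding $c/4$. Define

$$\phi_j=\Big\lfloor ca_j-\sum_{i=1}^{j-1}\phi_i\,ca_{j-i}\Big\rfloor_\eta,\qquad1\le j\le\ell,\tag{5}$$

where $\lfloor\cdot\rfloor_\eta$ rounds down to a multiple of $\eta$, and no rounding occurs if $\eta=0$. Put the remaining probability on the demand $n+1$.

**LEMMA 6:** *For $1\le j\le\ell$,*

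$$c/2\le\phi_j\le2c\qquad\text{and}\qquad ca_j-2\eta\le m(j)\le ca_j.$$

*Moreover, $\sum_{j=1}^\ell\phi_j\le1/4$ and $\sum_{j=1}^nm(j)\le1/3$.*

**PROOF:** By induction, the sum subtracted in (5) lies between 0 and $4c^2\ell\le c/2$. As $c/2$ is unaffected by rounding, the bounds on $\phi_j$ follow. They give $\sum_{j\le\ell}\phi_j\le2c\ell\le1/4$.

Put $E_j=ca_j-m(j)$, and let $e_j\in[0,\eta]$ be the rounding error in (5). Then $E_j=e_j+\sum_{i<j}\phi_iE_{j-i}$, so $0\le E_j\le2\eta$ by induction.

Finally, the sum of $i$ demands is at most $n$ with probability at most $4^{-i}$, and $\sum_{i\ge1}4^{-i}=1/3$. ■

### 5.2. Two Families of Loss Functions

Given vectors $u_i\in[0,1]^d$ and $v_j\in[-1,1]^d$, put

$$\Delta=\max\Big\{0,\ \max_{i,j}\langle u_i,v_j\rangle\Big\}.$$

Both of our constructions will satisfy

$$\Big|\max_{s<S}R(s,S)-K-c\Delta\Big|\le2\eta\ell F.\tag{6}$$

*Ramp instances.* These have few monotone pieces. Take $u_1,\dots,u_N$ and $v_1,\dots,v_{N'}$ with $N'\le N$, and any $n\ge3Nw$. Set $\ell=n$, $r=N'w$, and $K=8F/c$. Generate the demand by (5) from the string that consists of $N'$ copies of $\mathbf a(0)$, then $\mathbf a(u_1),\dots,\mathbf a(u_N)$, and then ones.

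Let $f(r),f(r-1),\dots,f(1)$ read $\mathbf f(v_1),\dots,\mathbf f(v_{N'})$. The positions above $r$ form the *ramp*. For $1\le x\le n-r$, put

$$\rho(x)=\begin{cases}K&\text{if }x\equiv1\pmod w,\\K-F&\text{otherwise,}\end{cases}\qquad f(r+x)=\rho(x)-\sum_{j=1}^{x-1}\phi_j\rho(x-j).$$

**LEMMA 7:** *In a ramp instance, $G$ increases along the ramp by steps of at least $2F$, and hence has at most $r+1$ monotone pieces. Also, $\max f=K$ and (6) holds.*

**PROOF:** The value $f(r+x)$ differs from $K(1-\sum_{j<x}\phi_j)$ by at most $F$. By Lemma 6,

$$f(r+x)-f(r+x+1)\ge Kc/2-2F=2F,\qquad f(r+x)\ge3K/4-F>0.$$

Since $f(r+1)=K$ and $|f|\le F$ below the ramp, only (6) remains to be proved.

By (3) and induction, $R(r,r+x)=\rho(x)$. In particular, the surplus $K$ is attained. If $S\le r$, then $R(s,S)\le4F/3<K$. If $S=r+x$ and $s\ge r$, then $R(s,S)\le\rho(x)\le K$, because $f$ is positive on the ramp. In the remaining case $s<r<S=r+x$, and

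$$R(s,S)=\rho(x)+\sum_{y=s+1}^rm(S-y)f(y).\tag{7}$$

If $x\not\equiv1\pmod w$, this is at most $K-F+F/3<K$.

Let $x=1+tw$. The $p$th entry of $\mathbf f(v_j)$ lies at distance $(t+j-1)w+p$ below $S$, so this block is aligned with block $t+j$ of the demand string. Replacing $m(S-y)$ by $ca_{S-y}$ changes (7) by at most $2\eta\ell F$. After the replacement, Lemma 5 bounds (7) by $K+c\Delta$. For any $i$ and $j$, the value $K+c\langle u_i,v_j\rangle$ is obtained by taking $t=N'+i-j$ and ending the sum at the middle of $\mathbf f(v_j)$. This choice has $S\le(N+2N')w\le n$. ■

*Strip instances.* These keep $K$ small, which matters for relative error. Take $u_1,\dots,u_N$, and set $\ell=2Nw+1$ and $K=F$. Generate the demand by (5) from $\mathbf a(u_1),\dots,\mathbf a(u_N)$, followed by ones.

The *strip* of a list $v_1,\dots,v_N$ consists of $\ell$ consecutive positions on which $f$, read downward, is

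$$F,\ \underbrace{\mathbf f(0),\dots,\mathbf f(0)}_{N},\ \mathbf f(v_1),\dots,\mathbf f(v_N).$$

A *wall* is a single position with $f=-2F/c$. The window is made up of one or more strips and any number of walls, with at least one wall between any two strips. In the definition of $\Delta$, the vectors $v_j$ range over all the strips.

**LEMMA 8:** *A strip instance satisfies (6). If $S$ lies $(N+j-i)w$ positions below the top of a strip and the sum defining $R(s,S)$ ends at the middle of its block $\mathbf f(v_j)$, then*

$$|R(s,S)-K-c\langle u_i,v_j\rangle|\le2\eta\ell F.\tag{8}$$

**PROOF:** Suppose that $(s,S]$ contains a wall. The highest such wall is at distance at most $\ell$ from $S$, so its weight in $R(s,S)$ is at least $c/2$. Hence $R(s,S)\le4F/3-F<K$.

Otherwise $(s,S]$ lies in one strip. If the distance from $S$ to the top of the strip is not a multiple of $w$, then $f(S)\le F/2$ and $R(s,S)\le F/2+F/3<K$.

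If that distance is $tw$, then $R(S-1,S)=f(S)=K$, and block $i$ of the demand string is aligned with block $t+i$ of the strip. Lemmas 5 and 6 give $R(s,S)\le K+c\Delta+2\eta\ell F$, as well as (8). Together these imply (6). ■

### 5.3. Realization by Holding and Stockout Costs

Ramp instances occur, up to a constant and a small error, in one of the simplest models covered by [2,14]. With zero lead time, a holding cost rate $h$, and a penalty $b$ for each period with a shortage, the loss function is

$$\hat G(y)=hE(y-D)^++bP(D>y).\tag{9}$$

**LEMMA 9:** *For each ramp instance, there is an instance of the form (9) with the same $K$, demand at most $2n+1$, and window $\{n+1,\dots,2n\}$. It has at most $r+1$ monotone pieces, and for a constant $\Lambda$ its costs $\hat C$ satisfy*

$$0\le\Lambda+C(s,S)-\hat C(n+s,n+S)\le c/8.$$

**PROOF:** Let $h$ and $b$ be the least powers of two with $h\ge K+\max_{1\le x\le n}G(x)+1$ and $b\ge8h^2n^2/c$. Keep $\phi_1,\dots,\phi_n$. Spread the remaining probability, which is at least $3/4$, over $\{n+1,\dots,2n+1\}$ so that

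$$P(D>n+x)=\psi_x:=\frac{G(x)+h(n-x)}b,\qquad1\le x\le n.$$

This is possible because the $\psi_x$ are nonnegative, decreasing, and at most $hn/b<3/4$.

Put $\Lambda=hE(n+1-D)^++h(n-1)$, so that $\Lambda<2hn$. For $1\le x\le n+1$,

$$E(n+x-D)^+=E(n+1-D)^++\sum_{i=1}^{x-1}(1-\psi_i).$$

With $e_x=h\sum_{i<x}\psi_i\in[0,c/8]$, we obtain

$$\hat G(n+x)=\Lambda+G(x)-e_x\quad(1\le x\le n),\qquad\hat G(2n+1)=\Lambda+h-e_{n+1}.$$

Thus $\min\hat G\le\Lambda$. For $y>2n$ we have $\hat G(y)\ge\hat G(2n+1)>\Lambda+K$, and for $y\le n$ we have $\hat G(y)\ge3b/4>\Lambda+K$. Assumption 1 therefore holds for the stated window.

The ramp remains increasing because $2F>c/8$. Since $m(0),\dots,m(n-1)$ are unchanged, the bound on costs follows from (1). ■

### 5.4. Running Time

**THEOREM 10:** *Assume Hypothesis 1, and fix $0<\alpha\le1$ and $\delta>0$. Neither of the following tasks can be carried out in time $O(n^{1+\alpha-\delta})$.*

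*(a) Find an $(s,S)$ policy of cost at most $C_{\min}+n^{-2}$ in every instance with at most $n^\alpha$ monotone pieces. This remains so if the loss function has the form (9), with demand at most $2n+1$.*

*(b) Find an $(s,S)$ policy of cost at most $(1+n^{-\alpha})C_{\min}$ in every instance.*

**PROOF:** We may assume that $\delta<\alpha$. Take two lists of $N$ binary vectors. Replace each vector $u$ of the first list by $(u,1)$ and each vector $v$ of the second by $(-v,1)$, and let $d$ be the new dimension. The new inner product is $1-\langle u,v\rangle$. Hence, for any two sublists, $\Delta=1$ if they contained an orthogonal pair, and $\Delta=0$ otherwise.

In each construction, let $\eta$ be the largest power of two with $2\eta\ell F\le c/8$. All the data then have $O(\log n)$ digits, including those of Lemma 9. They can be computed in time $\tilde O(n)$, using online convolution for (5) and one more convolution for the ramp.

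Since $1\le M\le4/3$, (2) and (6) give

$$C_{\min}\le K-c/2\ \text{ if }\Delta=1,\qquad C_{\min}\ge K-c/8\ \text{ if }\Delta=0.$$

Consequently, any policy within $c/4$ of $C_{\min}$ reveals $\Delta$. It is enough to evaluate that policy to within $c/32$, which takes time $\tilde O(n)$.

Put $N'=\lceil N^\alpha\rceil$. Either list can be split into $O(N^{1-\alpha})$ groups of size $N'$, with vectors repeated to fill the last group.

For (a), split the second list. For each group, build a ramp instance from that group and the whole first list, with

$$n=\max\big\{128,\ 3Nw,\ \lceil(N'w+1)^{1/\alpha}\rceil\big\}.$$

Convert it by Lemma 9. The result has at most $n^\alpha$ monotone pieces. Since $n^{-2}\le c/8$, a solution of task (a) gives a policy within $c/4$ of $C_{\min}$ in the ramp instance.

For (b), split both lists. For each group of the first list, build a strip instance that has one strip for every group of the second list. This takes $O(Nd)$ positions. Add walls until $n^\alpha\ge4F/c$, where $4F/c=O(N'd^2)$. Since $C_{\min}\le F$, a solution of task (b) is within $c/4$ of $C_{\min}$.

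In both cases there are $O(N^{1-\alpha})$ instances, each with $n\le Nd^{O(1)}$. An algorithm with the stated running time would decide the orthogonal vectors problem in time

$$N^{1-\alpha}\cdot N^{1+\alpha-\delta}d^{O(1)}=N^{2-\delta}d^{O(1)},$$

contrary to Hypothesis 1. ■

By Theorem 2(c), both tasks can be carried out in time $\tilde O(n^{1+\alpha})$. Under Hypothesis 1, the exponent $1+\alpha$ is therefore exact. By Theorem 4, the corresponding tasks over all policies take time $\tilde O(n)$.

### 5.5. Linear Programs

The *nonnegative rank*, $\operatorname{rank}_+A$, is the least number of nonnegative rank-one matrices that sum to $A$. We use the following theorem of Kwan, Sauermann, and Zhao [11]: *there are nonnegative matrices $A$ with $N$ rows such that $\operatorname{rank}A=N^{o(1)}$ and $\operatorname{rank}_+A=N^{1-o(1)}$ as $N\to\infty$.*

**THEOREM 11:** *For each $n$, there is a demand distribution for which every formulation for $C_{\min}$ has size at least $n^{2-o(1)}$.*

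**PROOF:** We first adapt the factorization argument of [18]. Take a formulation of size $J$. Write $\theta=(K,G(1),\dots,G(n))$ and $x=(x_0,\dots,x_n)$. By (1), each $(s,S)$ policy has a vector $p$, independent of $\theta$, such that its cost is $\langle\theta,p\rangle$.

There is a point $q_p\in Q$ with $x(q_p)\le p$. Otherwise, separating $p$ from the polyhedron $x(Q)+\mathbb R_+^{n+1}$ would give $\theta\ge0$ with $\langle\theta,p\rangle<\inf_Q\langle\theta,x\rangle$. The inequality would persist after adding a small positive multiple of $(1,\dots,1)$ to $\theta$, because $\sum_yx_y$ is bounded below on $Q$ by Definition 1. The policy would then cost less than $C_{\min}$, which is impossible.

Let $\xi_1(q),\dots,\xi_J(q)\ge0$ be the slacks of the inequalities of $Q$. Linear programming duality gives multipliers $\lambda_i(\theta)\ge0$ such that

$$\langle\theta,p\rangle-C_{\min}(\theta)=\langle\theta,p-x(q_p)\rangle+\sum_{i=1}^J\lambda_i(\theta)\,\xi_i(q_p).$$

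Thus any matrix of excess costs, with rows indexed by policies and columns by cost data, has nonnegative rank at most $J+n+1$.

Now take $A$ from [11], and let $d$ be its rank. Choose $d$ columns that span its column space, and let $u_i\ge0$ be the $i$th row of these columns. Then $A_{ij}=-\langle u_i,v_j\rangle$ for suitable real vectors $v_j$. After scaling the vectors and $A$ by positive constants, we have $u_i\in[0,1]^d$ and $v_j\in[-1,1]^d$.

Choose the largest $N$ for which $\ell=2Nw+1\le n$. Since $d=N^{o(1)}$, we have $N=n^{1-o(1)}$. Use the demand distribution of the strip construction with $\eta=0$. It depends only on the $u_i$.

For $1\le t\le N$ and each column $j$ of $A$, define cost data $\theta^{t,j}$ as follows. The lowest $\ell$ positions form the strip of the list whose $t$th vector is $v_j$ and whose other vectors are zero. All other positions are walls. Here $\Delta=0$, so (2) and (6) give $C_{\min}(\theta^{t,j})=K$.

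For $1\le t',i\le N$, take the policy of Lemma 8 that pairs $u_i$ with the $t'$th vector of the list. By (2) and (8), its excess cost under $\theta^{t,j}$ is

$$\frac c{M(S-s)}\,A_{ij}\,\mathbf 1\{t=t'\}.$$

The positive factor $c/M(S-s)$ depends only on the policy. Up to a scaling of its rows, this matrix is therefore block diagonal with $N$ copies of $A$. Each nonnegative rank-one summand of such a matrix is supported within a single block. Hence

$$J+n+1\ge N\operatorname{rank}_+A=n^{2-o(1)}.\qquad■$$

The exponent is exact, since one nonnegative weight for each pair $(s,S)$ gives a formulation of size $n(n+1)/2$.

## 6. CONCLUDING REMARKS

Without quasiconvexity, the restriction to $(s,S)$ policies can make the optimization harder. Under SETH, its worst-case effort at inverse-polynomial accuracy grows essentially as the product of the number of positions and the number of valleys, while the unrestricted problem remains nearly linear. For linear programs, the gap between linear and nearly quadratic size needs no hypothesis.

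These are asymptotic, worst-case results for tabulated data, and we have not tested the algorithms numerically. The hard instances use irregular demand distributions. Some irregularity is necessary in model (9), since a log-concave distribution function makes that loss quasiconvex [14]. We leave open the complexity for log-concave demand with a random lead time, which is the setting of the examples in [2]. We also do not know whether $C_{\rm opt}$ can be computed exactly in a nearly linear number of arithmetic operations.

## References

1. Adrián, D., Badía, F.G., & Sangüesa, C. (2025). Inventory models with nonlinear costs and random lead times: A general framework and some generalizations using reliability techniques. *TOP*, doi:10.1007/s11750-025-00707-0.
2. Chen, F.Y. & Feng, Y. (2006). Optimization and optimality of (s,S) stochastic inventory systems with non-quasiconvex costs. *Probability in the Engineering and Informational Sciences* 20: 287–306.
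3. Christensen, S. & Sohr, T. (2020). A solution technique for Lévy driven long term average impulse control problems. arXiv:1909.10182.
4. Dean, B.C. (2010). Speeding up stochastic dynamic programming with zero-delay convolution. *Algorithmic Operations Research* 5: 96–104.
5. Federgruen, A. & Zipkin, P. (1984). An efficient algorithm for computing optimal (s,S) policies. *Operations Research* 32: 1268–1285.
6. Feng, Y. & Xiao, B. (2000). A new algorithm for computing optimal (s,S) policies in a stochastic single item/location inventory system. *IIE Transactions* 32: 1081–1090.
7. Fischer, M.J. & Stockmeyer, L.J. (1974). Fast on-line integer multiplication. *Journal of Computer and System Sciences* 9: 317–331.
8. Halman, N., Klabjan, D., Mostagir, M., Orlin, J., & Simchi-Levi, D. (2009). A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research* 34: 674–685.
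9. Impagliazzo, R. & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences* 62: 367–375.
10. Künnemann, M., Paturi, R., & Schneider, S. (2017). On the fine-grained complexity of one-dimensional dynamic programming. In *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*.
11. Kwan, M., Sauermann, L., & Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375: 4209–4250.
12. Manne, A.S. (1960). Linear programming and sequential decisions. *Management Science* 6: 259–267.
13. Perera, S.C. & Sethi, S.P. (2023). A survey of stochastic inventory models with fixed costs: Optimality of (s,S) and (s,S)-type policies—Discrete-time case. *Production and Operations Management* 32: 131–153.
14. Rosling, K. (2002). Inventory cost rate functions with nonlinear shortage costs. *Operations Research* 50: 1007–1017.
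15. Veinott, A.F., Jr. (1966). On the optimality of (s,S) inventory policies: New conditions and a new proof. *SIAM Journal on Applied Mathematics* 14: 1067–1083.
16. Veinott, A.F., Jr. & Wagner, H.M. (1965). Computing optimal (s,S) inventory policies. *Management Science* 11: 525–552.
17. Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348: 357–365.
18. Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43: 441–466.
19. Zheng, Y.-S. (1991). A simple proof for optimality of (s,S) policies in infinite-horizon inventory systems. *Journal of Applied Probability* 28: 802–810.
20. Zheng, Y.-S. & Federgruen, A. (1991). Finding optimal (s,S) policies is about as simple as evaluating a single policy. *Operations Research* 39: 654–665.
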